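# Lax-Oleinik-type bounds with sharp dimension-free constants for optimal control problems with convex running costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Darbon, and Meng solved a class of optimal control problems with a box constraint on the velocity and a quadratic running cost aligned with the box. Their Lax-Oleinik-type formula rests on one trajectory minimizing the running cost at every time. We ask how much of this formula survives when the running cost is an arbitrary convex function of the state. Minimizing separately at each time then gives only a lower bound for the value function. We prove that the same formula becomes an upper bound once the speed is divided by a constant independent of the dimension, the costs, and the horizon. The constant is $\min_{h>0}2h^{-2}\sinh h=1.8105\ldots$ for origin-symmetric convex velocity sets and $4/3$ for centered ellipsoids. Over all convex costs and all dimensions, both constants are optimal, the first already for boxes. We also find the optimal constant for each degree of asymmetry. For zero initial cost and a nonnegative convex running cost, it follows that Duhamel's formula gives the solution of the Hamilton-Jacobi equation up to the same factors, which are again optimal.

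## 1 Introduction

Let $C\subset\mathbb R^n$ be a compact convex set with the origin in its interior, let $\ell\colon\mathbb R^n\to\mathbb R$ be convex, and let $\Phi\colon\mathbb R^n\to\mathbb R$ be lower semi-continuous. For a speed $\kappa>0$, consider the optimal control problem

$$V_\kappa(x,t)=\min\Big\{\int_0^t\ell(x(s))\,ds+\Phi(x(0)) : \dot x(s)\in\kappa C\ \text{a.e.},\ x(t)=x\Big\}.\tag{1}$$

Put $K(\xi)=\max_{v\in C}\langle \xi,v\rangle$. If $\Phi$ is continuous, then by [1, Theorem III.3.17] the function $V_\kappa$ is the unique continuous viscosity solution of the Hamilton-Jacobi partial differential equation (HJ PDE)

$$\partial_tV+\kappa K(\nabla_xV)=\ell(x),\qquad V(\cdot,0)=\Phi.\tag{2}$$

For $\ell=0$, the classical Lax-Oleinik formula reduces (2) to a minimization in $\mathbb R^n$. Such reductions underlie grid-free methods in high dimension [10]. For general state-dependent Hamiltonians, the available formulas either integrate characteristics [9] or optimize over whole paths [14, 15]. Explicit formulas are known for special costs [7, 8].

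Chen, Darbon, and Meng [7] treat the case

$$C=(P^T)^{-1}\prod_i[-b_i,a_i],\qquad \ell(x)=\tfrac12\|x-v_0\|_M^2,\qquad M=PP^T.$$

The proof of the lemma in [7, Section 2.1] shows more than optimality: one trajectory has the least possible running cost at every time. This suggests a formula for general $C$ and $\ell$. A trajectory of speed $\kappa$ from $u$ to $x$ lies at time $s$ in

$$D_\kappa(s)=(u+\kappa sC)\cap(x-\kappa(t-s)C).$$

Define

$$L_\kappa(x,t;u)=\int_0^t\min_{D_\kappa(s)}\ell\;ds,\qquad L_\kappa(x,t)=\inf_{u\in x-\kappa tC}\{L_\kappa(x,t;u)+\Phi(u)\}.\tag{3}$$

The formula of [7] says that $V_1=L_1$ in their setting. In general we only have $L_1\le V_1$, because the minimizers in (3) may move too fast to form a feasible trajectory. How far from the solution can (3) be, and does the error grow with the dimension?

In this paper, we show that the error amounts to a bounded change of speed, and we find the best bound. Let $\beta\ge1$ satisfy $-C\subseteq\beta C$. For a box, one can take the largest of the ratios $a_i/b_i$ and $b_i/a_i$. Put

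$$c_\beta=\min_{h>0}\frac{(e^h+\beta)(1-e^{-h})}{h^2},\qquad c_1=1.8105\ldots\tag{4}$$

We prove that, for all $\ell$ and $\Phi$ as above,

$$L_1(x,t)\le V_1(x,t)\le L_{1/\kappa}(x,t)\tag{5}$$

with $\kappa=c_\beta$, and with $\kappa=4/3$ if $C$ is an ellipsoid centered at the origin.

As $n\to\infty$, the least $\kappa$ that works for all such costs tends to $c_\beta$ for the boxes $[-\beta,1]^n$ and to $4/3$ for centered ellipsoids. It is at least $4/3-o(1)$ for every origin-symmetric $C$. Thus, among symmetric velocity sets, ellipsoids are asymptotically the best and the boxes of [7] are asymptotically the worst.

For $\Phi=0$ and $\ell\ge0$, we also obtain sharp multiplicative estimates with no change of speed. If $C$ is symmetric and $\ell$ is the square of a nonnegative convex function, the optimal dimension-free factor is $1.6730\ldots$. This bound covers $\frac12\|x-v_0\|_M^2$ for every positive semidefinite $M$. We do not determine the best constants for quadratic forms alone.

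Our arguments use several earlier ideas. In the minimum latency problem, a tour is compared with the shortest paths through $k$ points, optimized separately for each $k$. Concatenating these along a randomly shifted geometric sequence of lengths loses a factor $3.59\ldots$ [6, 12], and such sequences go back to linear search [2]. Our averaging in logarithmic time is a deterministic form of that device. For powers of norms, zero initial cost, and infinite horizon, comparability with unspecified constants is a form of the equivalence theorems of real interpolation [3]. The ellipsoidal case uses Hardy's inequality [13] and the fact that the identity minus the Cesàro operator is an $L^2$ isometry [4]. Nested convex body chasing [5] is a related online problem, in which the loss does grow with the dimension. To our knowledge, the estimate (5) and the optimal constants above are new.

Section 2 contains the bounds and the proofs of their optimality. Section 3 gives an algorithm that returns a feasible trajectory and bounds for the optimal value. Section 4 concludes. Two technical lemmas are proved in the Appendix.

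## 2 Analytical bounds

We write $|\cdot|$ for the Euclidean norm and $\|v\|_C=\min\{r\ge0: v\in rC\}$ for the gauge of $C$. The gauge is subadditive and satisfies $\|-v\|_C\le\beta\|v\|_C$. Trajectories are Lipschitz. Those with velocity in $\kappa C$ and one fixed endpoint form a compact set under uniform convergence.

Let $V_\kappa(x,t;u)$ be the least value of $\int_0^t\ell(x(s))\,ds$ over trajectories from $u$ to $x$ with velocity in $\kappa C$. Both $V_\kappa(x,t;u)$ and $L_\kappa(x,t;u)$ are $+\infty$ unless $x-u\in\kappa tC$.

If $x-u\in\kappa tC$, the set $\{(s,z):0\le s\le t,\ z\in D_\kappa(s)\}$ is compact and convex, with nonempty slices. Hence

$$m_\kappa(s)=\min_{D_\kappa(s)}\ell$$

is convex and lower semi-continuous, and therefore continuous, on $[0,t]$. The same holds for $\ell+|\cdot|^2/k$, whose unique minimizer is consequently continuous in $s$. Letting $k\to\infty$ shows that the minimizer of $\ell$ of least Euclidean norm is a Borel function of $s$. We use this minimizer whenever a selection is needed.

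Call $\kappa\ge1$ *admissible* for $C$ if

$$V_\kappa(x,t;u)\le L_1(x,t;u)$$

for every convex $\ell\colon\mathbb R^n\to\mathbb R$, all $u,x\in\mathbb R^n$, and all $t>0$. Let $\kappa(C)$ be the infimum of the admissible numbers. Admissibility is unchanged when $C$ is replaced by an invertible linear image.

**Lemma 1.** *If $\kappa$ is admissible, then (5) holds for every convex $\ell$ and every lower semi-continuous $\Phi$. If $\kappa\ge1$ is not admissible, then (5) fails at some point for a convex $\ell$ and a quadratic $\Phi$.*

*Proof.* The first inequality in (5) holds because $x(s)\in D_1(s)$ along every feasible trajectory. Replacing $C$ by $C/\kappa$ shows that admissibility is equivalent to $V_1(x,t;u)\le L_{1/\kappa}(x,t;u)$ for all data. Adding $\Phi(u)$ and minimizing gives (5).

Conversely, suppose that $V_1(x,t;u)>L_{1/\kappa}(x,t;u)$ and that (5) holds for $\Phi=k|\cdot-u|^2$ for every $k$. The optimal trajectories for these initial costs have total cost at most $L_{1/\kappa}(x,t;u)$. A uniform limit of them starts at $u$ and obeys the same bound, which is a contradiction. ∎

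Sections 2.1 and 2.2 provide admissible constants. Section 2.3 treats zero initial cost, and Section 2.4 proves the matching lower bounds.

### 2.1 General velocity sets

We turn an arbitrary selection $z(s)\in D_1(s)$ into a trajectory by a linear averaging operation. It uses two clocks. For $h>0$, let

$$G(\rho)=\begin{cases}\frac t2e^{\rho}&\rho\le0,\\[2pt] t-\frac t2e^{-\rho}&\rho\ge0,\end{cases}\qquad F(\rho)=\frac1h\int_{\rho-h/2}^{\rho+h/2}G(\sigma)\,d\sigma .$$

Both are increasing $C^1$ diffeomorphisms from $\mathbb R$ onto $(0,t)$. Define $\gamma(0)=u$, $\gamma(t)=x$, and

$$\gamma(G(\rho))=\frac1h\int_{\rho-h/2}^{\rho+h/2}z(F(\sigma))\,d\sigma .\tag{6}$$

The choice of $G$ controls the velocity near both endpoints. The choice of $F$ makes the averaging preserve integrals over $[0,t]$.

**Lemma 2.** *Let $z$ be a Borel function with $z(s)\in D_1(s)$ for all $s\in[0,t]$. Then $\gamma$ is a trajectory from $u$ to $x$ with*

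$$\|\dot\gamma\|_C\le\frac{(e^h+\beta)(1-e^{-h})}{h^2}\quad\text{a.e.}$$

*Moreover, $\int_0^t\ell(\gamma)\,ds\le\int_0^t\ell(z)\,ds$ for every convex $\ell\colon\mathbb R^n\to\mathbb R$.*

*Proof.* We have $z(s)\to u$ as $s\to0$ and $z(s)\to x$ as $s\to t$, so $\gamma$ is continuous at the endpoints. It is locally Lipschitz on $(0,t)$ because $z$ is bounded.

For all $\rho$, we have $G(\rho)\le\frac t2e^\rho$ and $t-G(\rho)=G(-\rho)$. With $\theta=(e^{h/2}-e^{-h/2})/h$, it follows that

$$F(\rho)\le\tfrac t2\theta e^\rho,\qquad t-F(\rho)=F(-\rho)\le\tfrac t2\theta e^{-\rho}.$$

Put $s_\pm=F(\rho\pm h/2)$. Differentiating (6) gives

$$hG'(\rho)\,\dot\gamma(G(\rho))=z(s_+)-z(s_-)\quad\text{a.e.}$$

The right-hand side equals both $(z(s_+)-u)-(z(s_-)-u)$ and $(x-z(s_-))-(x-z(s_+))$. Its gauge is therefore at most

$$\min\{s_++\beta s_-,\ (t-s_-)+\beta(t-s_+)\}\le\tfrac t2e^{-|\rho|}\,\theta\,(e^{h/2}+\beta e^{-h/2}).$$

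Since $G'(\rho)=\frac t2e^{-|\rho|}$, the velocity bound follows.

Finally, Jensen's inequality and Fubini's theorem give

$$\int_0^t\ell(\gamma)\,ds\le\int_{\mathbb R}\frac{G'(\rho)}h\int_{\rho-h/2}^{\rho+h/2}\ell(z(F(\sigma)))\,d\sigma\,d\rho=\int_{\mathbb R}\ell(z(F(\sigma)))F'(\sigma)\,d\sigma .$$

The last integral equals $\int_0^t\ell(z)\,ds$. ∎

**Proposition 1.** *If $-C\subseteq\beta C$, then $c_\beta$ is admissible. Hence (5) holds with $\kappa=c_\beta$ for every convex $\ell$ and every lower semi-continuous $\Phi$.*

*Proof.* We may assume $x-u\in tC$. Apply Lemma 2 to minimizers $z(s)$ of $\ell$ over $D_1(s)$, with $h$ attaining the minimum in (4). Then apply Lemma 1. ∎

### 2.2 Ellipsoidal velocity sets

For ellipsoids, we use an averaging operation adapted to the cost. It is constructed in Lemma A.1.

**Proposition 2.** *If $C$ is an ellipsoid centered at the origin, then $4/3$ is admissible. Hence (5) holds with $\kappa=4/3$ for every convex $\ell$ and every lower semi-continuous $\Phi$.*

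*Proof.* We may assume that $C$ is the Euclidean unit ball and that $|x-u|\le t$. Let $z(s)$ minimize $\ell$ over $D_1(s)$, and let $s^*$ minimize $m_1$. After subtracting a constant from $\ell$, we have $m_1(s^*)=0$.

On $[0,s^*]$, the convex function $m_1$ is nonnegative and nonincreasing, and $|z(s)-u|\le s$. By Lemma A.1, there is a $\frac43$-Lipschitz trajectory on $[0,s^*]$ from $u$ to $z(s^*)$ with cost at most $\int_0^{s^*}m_1$.

In reversed time, the same lemma gives a $\frac43$-Lipschitz trajectory on $[s^*,t]$ from $z(s^*)$ to $x$ with cost at most $\int_{s^*}^tm_1$. We concatenate the two trajectories, omitting one if $s^*\in\{0,t\}$. ∎

### 2.3 Zero initial cost

In this section, $\Phi=0$. Define

$$d(x,s)=\min_{x-sC}\ell,\qquad U(x,t)=\int_0^td(x,s)\,ds.$$

The function $d$ is the Lax-Oleinik solution of $\partial_sd+K(\nabla_x d)=0$ with initial datum $\ell$. Thus $U$ is the expression that Duhamel's principle would give for (2), with $\kappa=1$, if the equation were linear. We have $U\le V_1$, since $x(t-s)\in x-sC$ along feasible trajectories.

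For $p\ge1$, let $r_p(C)$ be the least $r$ such that $V_1\le rU$ everywhere whenever $\ell=f^p$ with $f\colon\mathbb R^n\to[0,\infty)$ convex. Put

$$c_{\beta,p}=\min_{h>0}\ \frac{e^h+\beta}{h}\left(\frac{p(1-e^{-h/p})}{h}\right)^p.\tag{7}$$

Then $c_{\beta,1}=c_\beta$ and $c_{1,2}=1.6730\ldots$.

**Proposition 3.** *If $-C\subseteq\beta C$, then $r_1(C)\le\kappa(C)$, and $r_p(C)\le c_{\beta,p}$ for every $p\ge1$.*

*Proof.* Fix $x$ and drop it from the notation for $d$ and $U$. Let $z(s)$ minimize $\ell$ over $x-sC$.

For the first assertion, let $\kappa$ be admissible. Put

$$u=z(t),\qquad T=(2+\beta)t,\qquad \tilde\ell=\max\{\ell-d(t),0\},$$

and consider the problem from $u$ to $x$ with horizon $T$ and cost $\tilde\ell$. For $s\le t$, we have $\|z(s)-u\|_C\le t+\beta s\le T-s$, so $z(s)\in D_1(T-s)$. For $t\le s\le T$, we have $u\in D_1(T-s)$.

Admissibility therefore gives a trajectory with velocity in $\kappa C$ and $\tilde\ell$-cost at most $U(t)-t\,d(t)$. Its last $t$ units of time have $\ell$-cost at most $U(t)$. Thus $V_\kappa(x,t)\le U(t)$. Rescaling time and using $\ell\ge0$, we get

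$$V_1(x,t)=\kappa V_\kappa(x,t/\kappa)\le\kappa U(t/\kappa)\le\kappa U(t).$$

For the second assertion, let $h$ attain the minimum in (7). Put $\alpha=he^\rho/(e^h+\beta)$, and let $\mathbb E$ denote the average over $\rho\in[0,h]$. Define $y(s)=\mathbb E\,z(\alpha s)$. If $\alpha_-<\alpha_+$ are the extreme values of $\alpha$, then

$$\|-\dot y(s)\|_C=\frac{\|z(\alpha_-s)-z(\alpha_+s)\|_C}{hs}\le\frac{\alpha_++\beta\alpha_-}{h}=1\quad\text{a.e.}$$

Hence $s\mapsto y(t-s)$ is feasible.

Put $E=\mathbb E\,\alpha^{-1/p}$, so that $E^p=c_{\beta,p}$. The inequalities of Jensen and Hölder give

$$\ell(y(s))\le\big(\mathbb E\,d(\alpha s)^{1/p}\big)^p\le E^{p-1}\,\mathbb E\big[\alpha^{1-1/p}d(\alpha s)\big].$$

Since $d$ is nonnegative and nonincreasing, $U$ is nondecreasing and concave. Integrating and applying Jensen's inequality with weights $\alpha^{-1/p}/E$ yields

$$V_1(x,t)\le E^{p-1}\,\mathbb E\big[\alpha^{-1/p}U(\alpha t)\big]\le E^p\,U\big(t\,\mathbb E[\alpha^{1-1/p}]/E\big).$$

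By Chebyshev's inequality for oppositely monotone functions, $\mathbb E[\alpha^{1-1/p}]\le E\,\mathbb E\alpha$. Since $\mathbb E\alpha=(e^h-1)/(e^h+\beta)<1$, we conclude that $V_1(x,t)\le c_{\beta,p}U(t)$. ∎

### 2.4 Optimality of the constants

By Proposition 3, a lower bound for $r_1(C)$ is also a lower bound for $\kappa(C)$. In our examples, there are points of cost $1/s$ at distance about $s$, over a wide range of $s$, and these points lie in independent directions. We bound the cost of every trajectory from below by a verification function.

For an integer $N\ge1$, put $s_j=e^{j/\sqrt N}$ for $j=0,\dots,N$. Let $c>0$, $p\ge1$, and $\lambda\ge1$. A *certificate* consists of linearly independent vectors $z_0,\dots,z_N\in\mathbb R^n$ with $\|z_j\|_C\le s_j$, together with a locally Lipschitz function $\psi\colon(0,\infty)\to\mathbb R$ such that

$$w\psi'(w)\ge c\,(p+1-pw^{-1/p})\quad\text{for a.e. }w>0,\tag{8}$$

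$$\sum_jy_j\psi(s_j/s)\le\frac\lambda s\Big\|\sum_jy_jz_j\Big\|_C\quad\text{for all }y\in\mathbb R^{N+1},\ s>0.\tag{9}$$

Lemma A.2 shows that a certificate implies

$$r_p(C)\ge\frac{(c/\lambda)(\sqrt N-1)-1-\beta}{\sqrt N+2+\beta+c}.\tag{10}$$

**Proposition 4.** *Fix $a,b>0$ and $p\ge1$, and let $\beta=\max\{a/b,b/a\}$. As $n\to\infty$,*

$$r_p([-b,a]^n)=c_{\beta,p}-O\big((\log n)^{-1/2}\big),\qquad \kappa([-b,a]^n)=c_\beta-O\big((\log n)^{-1/2}\big).$$

*Proof.* The upper bounds are Propositions 1 and 3. For the lower bounds, we may take $C=[-\beta,1]^n$. Let $N=\lfloor\log_2n\rfloor-1$, $c=c_{\beta,p}$, and $\lambda=1$.

Index $2^{N+1}$ of the coordinates by $\varepsilon\in\{1,-\beta\}^{N+1}$. Let $z_j$ have entry $s_j\varepsilon_j$ in coordinate $\varepsilon$ and zero in the remaining coordinates. Then $\|z_j\|_C=s_j$ and

$$\Big\|\sum_jy_jz_j\Big\|_C\ge\max_\varepsilon\sum_jy_js_j\varepsilon_j=\sum_js_j\max\{y_j,-\beta y_j\}.$$

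Hence the $z_j$ are independent, and (9) holds provided that $-\beta w\le\psi(w)\le w$.

Define

$$Q(w)=c\big((p+1)\log w+p^2w^{-1/p}\big),\qquad\psi(w)=Q(w)+\min_{v\ge w}\{v-Q(v)\}.$$

The minimum is a locally Lipschitz, nondecreasing function of $w$, and $wQ'(w)$ equals the right-hand side of (8). Thus (8) holds. Taking $v=w$ gives $\psi(w)\le w$.

For the remaining bound, write $v=we^h$ with $h\ge0$, and put

$$X=w(e^h+\beta),\qquad Y=cp\,w^{-1/p}(1-e^{-h/p}).$$

By (7), $XY^p\ge(ch)^{p+1}$. The weighted arithmetic-geometric mean inequality then gives

$$v+\beta w-Q(v)+Q(w)=X+pY-(p+1)ch\ge0.$$

Therefore $\psi(w)\ge-\beta w$, and (10) applies. The assertion for $\kappa$ follows from the case $p=1$. ∎

**Proposition 5.** *If $C\subset\mathbb R^n$ is a centered ellipsoid, then*

$$\tfrac43-O(n^{-1/2})\le r_1(C)\le\kappa(C)\le\tfrac43.$$

*Moreover, for every $\epsilon>0$ there is $n_0$ such that $\kappa(C)\ge r_1(C)\ge\frac43-\epsilon$ whenever $C=-C$ and $n\ge n_0$.*

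*Proof.* We build a certificate with $p=1$ and $c=4/3$. In the Hilbert space $H=L^2((0,\infty),12\xi\,d\xi)$, let

$$\phi_w(\xi)=\max\{1-\xi/w,0\},\qquad g(\xi)=\min\Big\{\frac{3\xi}4,\frac2{9\xi^2}\Big\}.$$

Then $\|\phi_w\|_H=w$. The two branches of $g$ meet at $\xi=2/3$, and $\|g\|_H^2=\frac13+\frac23=1$.

Put $\psi(w)=\langle\phi_w,g\rangle_H$. Then

$$w^2\psi'(w)=\int_0^w12\xi^2g(\xi)\,d\xi=\begin{cases}\frac94w^4&w\le\frac23,\\[2pt] \frac43(2w-1)&w\ge\frac23.\end{cases}$$

The line $\frac43(2w-1)$ is tangent to the convex function $\frac94w^4$ at $w=2/3$, so (8) holds.

The function $g_s(\xi)=s^{-2}g(\xi/s)$ has norm $1/s$ and satisfies $\langle\phi_w,g_s\rangle_H=\psi(w/s)$. By the Cauchy-Schwarz inequality,

$$\sum_jy_j\psi(s_j/s)\le\frac1s\Big\|\sum_jy_j\phi_{s_j}\Big\|_H .$$

The functions $\phi_{s_j}$ have distinct corners, so they span a Euclidean space $H_N$ of dimension $N+1$. Any linear map $J\colon H_N\to\mathbb R^n$ with

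$$\lambda^{-1}\|v\|_H\le\|Jv\|_C\le\|v\|_H$$

therefore gives a certificate $z_j=J\phi_{s_j}$.

For a centered ellipsoid, such a map exists with $N=n-1$ and $\lambda=1$. Dvoretzky's theorem [11] states that, for given $N$ and $\lambda>1$, such a map exists into every normed space of sufficiently large dimension. Both lower bounds now follow from (10). The upper bounds are Propositions 2 and 3. ∎

## 3 A parallel algorithm

The bounds and the trajectory of Section 2.1 can be computed from finitely many convex programs in $\mathbb R^n$. For a box $C$, each set $D_\kappa(s)$ is a box. In contrast with a direct time discretization of (1), the programs are independent of each other. The price of this decoupling is the gap in (5).

**Algorithm 1.** The inputs are $C$, $\ell$, $t$, an integer $N\ge1$, and endpoints with $x-u\in(t/c_\beta)C$.

1. Put $\tau_i=it/N$. For $i=0,\dots,N$, compute a minimizer $z_i$ of $\ell$ over $D_{1/c_\beta}(\tau_i)$.
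2. Compute
$$\underline V=\frac tN\sum_{i=1}^Nm_1\Big(\tau_i-\frac t{2N}\Big),\qquad\overline V=\frac t{2N}\sum_{i=1}^N\big(\ell(z_{i-1})+\ell(z_i)\big).$$
3. Apply (6), with $h$ optimal in (4), to the piecewise linear interpolant $\hat z$ of the points $(\tau_i,z_i)$. Output the resulting trajectory $\hat\gamma$ together with $\underline V$ and $\overline V$.

**Proposition 6.** *The trajectory $\hat\gamma$ joins $u$ to $x$ with velocity in $C$. With $\omega=\max\{\ell(u),\ell(x)\}-\min_{[0,t]} m_1$, we have*

$$L_1(x,t;u)-\frac{2t\omega}N\le\underline V\le V_1(x,t;u)\le\int_0^t\ell(\hat\gamma)\,ds\le\overline V\le L_{1/c_\beta}(x,t;u)+\frac{2t\omega}N.$$

*Proof.* By convexity, $\hat z(s)\in D_{1/c_\beta}(s)$ and $\int_0^t\ell(\hat z)\,ds\le\overline V$. Lemma 2 for the set $C/c_\beta$ gives feasibility and the third and fourth inequalities. The midpoint rule underestimates the integral of the convex function $m_1$, which gives the second.

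The functions $m_1$ and $m_{1/c_\beta}$ are convex and take values in an interval of length $\omega$. Each therefore has total variation at most $2\omega$, so both quadrature errors are at most $2t\omega/N$. ∎

The constraint $z\in D_\kappa(s)$ is jointly convex in $(u,z)$. Hence the outer minimization in (3) is a convex problem whenever $\Phi$ is convex.

## 4 Conclusion

The pointwise minimization behind the formula of [7] remains valid for every convex running cost, up to a change of speed. The optimal dimension-free factor is $c_\beta$ for velocity sets of asymmetry at most $\beta$, and $4/3$ for centered ellipsoids. For zero initial cost and nonnegative running cost, the same numbers are the optimal factors in Duhamel's formula.

Our extremal examples use powers of piecewise affine costs in growing dimension. The best constants in a fixed dimension, and for quadratic forms alone, remain open.

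## Appendix A. Technical lemmas for the analytical bounds

**Lemma A.1.** *Let $T>0$, and let $m\colon[0,T]\to[0,\infty)$ be continuous and nonincreasing with $m(T)=0$. Let $\ell\colon\mathbb R^n\to\mathbb R$ be convex. Let $z\colon[0,T]\to\mathbb R^n$ be Borel, with $|z(s)|\le s$ and $\ell(z(s))\le m(s)$ for all $s$. Then there is a $\frac43$-Lipschitz path $\gamma\colon[0,T]\to\mathbb R^n$ from $0$ to $z(T)$ with $\int_0^T\ell(\gamma)\,ds\le\int_0^Tm\,ds$.*

*Proof.* Replacing $\ell$ by $\max\{\ell,0\}$, we may assume $\ell\ge0$ and $\ell(z(T))=0$. Let $\mathcal Y$ be the convex set of $1$-Lipschitz paths on $[0,\infty)$ that start at $0$ and eventually equal $z(T)$. The cost $\mathcal J(y)=\int_0^\infty\ell(y)\,ds$ and the length $\Lambda(y)$ are convex functionals on $\mathcal Y$.

*Step 1.* We show that for every $\nu>0$ there is $y\in\mathcal Y$ with

$$\mathcal J(y)+\nu\Lambda(y)\le\frac43\int_0^T(m+\nu)\,ds.\tag{11}$$

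Put $\mu=m+\nu$. The map $s\mapsto\mu(s)/s$ is a decreasing homeomorphism from $(0,T]$ onto $[\nu/T,\infty)$. Let $\sigma(\eta)$ be its inverse, extended by $\sigma=T$ on $(0,\nu/T)$. The layer-cake formula gives

$$\int_0^\infty\sigma^2\,d\eta=\int_0^T2s\,\frac{\mu(s)}s\,ds=2\int_0^T\mu\,ds.$$

Put $\eta_0=2\nu/T$. On $[\nu/T,\eta_0]$ we have $\sigma(\eta)\ge\nu/\eta$, so $\int_0^{\eta_0}\sigma^2\,d\eta\ge\frac32\nu T$. Therefore

$$I:=\int_{\eta_0}^\infty\sigma^2\,d\eta\le2\int_0^T\mu\,ds-\frac32\nu T.\tag{12}$$

For $\eta\ge\eta_0$, define

$$w(\eta)=\frac1\eta\Big(\eta_0z(T)+\int_{\eta_0}^\eta z(\sigma(\xi))\,d\xi\Big),\qquad g(\eta)=\frac1\eta\Big(\eta_0\nu+\int_{\eta_0}^\eta\mu(\sigma(\xi))\,d\xi\Big).$$

Jensen's inequality gives $\ell(w)+\nu\le g\le\mu(0)$. Also $w(\eta_0)=z(T)$. Since $\sigma(\eta)\le\mu(0)/\eta$, we have $|w(\eta)|=O(\eta^{-1}\log\eta)$ as $\eta\to\infty$.

From $z(\sigma)=w+\eta w'$ we obtain

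$$|z(\sigma)|^2=(\eta|w|^2)'+\eta^2|w'|^2.$$

Integrating gives

$$\int_{\eta_0}^\infty\eta^2|w'|^2\,d\eta\le I+\eta_0T^2=I+2\nu T.\tag{13}$$

Similarly, $g+\eta g'=\mu(\sigma)=\eta\sigma$. Hence

$$\sigma^2\ge\frac{3\sigma g}\eta-\frac{9g^2}{4\eta^2}=\frac{9g^2}{4\eta^2}+\frac32\Big(\frac{g^2}\eta\Big)'.$$

Integrating and using $g(\eta_0)=\nu$ gives

$$\int_{\eta_0}^\infty\frac{g^2}{\eta^2}\,d\eta\le\frac49I+\frac13\nu T.\tag{14}$$

Now $g|w'|\le\frac34g^2/\eta^2+\frac13\eta^2|w'|^2$. By (12), (13), and (14),

$$\int_{\eta_0}^\infty(\ell(w)+\nu)\,|w'|\,d\eta\le\frac23I+\frac{11}{12}\nu T\le\frac43\int_0^T\mu\,ds.$$

In particular, $w$ has finite length. Reverse it, parametrize it by arc length, and extend it by the constant $z(T)$. The resulting path satisfies (11).

*Step 2.* The set

$$\mathcal S=\{(\mathcal J(y),\Lambda(y)):y\in\mathcal Y\}+[0,\infty)^2$$

is convex. We claim that its closure contains the point $(\frac43\int_0^Tm,\ \frac43T)$. Otherwise, some linear functional with nonnegative coefficients is smaller at this point than its infimum over $\mathcal S$. Since $\mathcal S\subseteq[0,\infty)^2$, this remains true after a small increase of both coefficients. That contradicts (11), with $\nu$ equal to their ratio.

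Thus, for every $\epsilon>0$, some $y_\epsilon\in\mathcal Y$ satisfies

$$\mathcal J(y_\epsilon)\le\frac43\int_0^Tm\,ds+\epsilon,\qquad\Lambda(y_\epsilon)\le\frac43T+\epsilon.$$

Parametrizing $y_\epsilon$ by arc length does not increase $\mathcal J$, because $\ell\ge0$. We may therefore assume that $y_\epsilon=z(T)$ from time $\frac43T+\epsilon$ on.

A subsequence converges uniformly to a $1$-Lipschitz path $y$ with $y(0)=0$, $y(\frac43T)=z(T)$, and $\int_0^{4T/3}\ell(y)\,ds\le\frac43\int_0^Tm\,ds$. Take $\gamma(s)=y(4s/3)$. ∎

**Lemma A.2.** *If $-C\subseteq\beta C$ and a certificate as in Section 2.4 exists, then (10) holds.*

*Proof.* Let $\Delta$ be the simplex with vertices $z_0,\dots,z_N$. On $\Delta$, define

$$f_0\Big(\sum_jy_jz_j\Big)=\sum_jy_js_j^{-1/p},\qquad\ell_0=f_0^p.$$

For $k\ge1$ and $z\in\mathbb R^n$, put

$$f_k(z)=\min_{v\in\Delta}\{f_0(v)+k\|z+v\|_\infty\},\qquad\ell_k=f_k^p.$$

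Each $f_k$ is finite, positive, convex, and piecewise affine. As $k\to\infty$, the value $\ell_k(z)$ increases to $\ell_0(-z)$ if $-z\in\Delta$, and to $+\infty$ otherwise.

Set $S=s_N=e^{\sqrt N}$, $x=-z_0$, and $t=cS/\lambda$. Let $U^k$ and $V^k$ be the values of $U(x,t)$ and $V_1(x,t)$ for the running cost $\ell_k$ and $\Phi=0$.

*Upper bound for $U^k$.* We have $\ell_k(x)\le1$ and $\ell_k(-z_j)\le1/s_j$. Also, $-z_j\in x-sC$ whenever $s\ge s_j+\beta$. Since $N(e^{1/\sqrt N}-1)\le\sqrt N+1$, we get

$$U^k\le1+\beta+\sum_{j<N}\frac{s_{j+1}-s_j}{s_j}+\frac tS\le\sqrt N+2+\beta+c.\tag{15}$$

*Lower bound for $V^k$.* The numbers $V^k$ increase to a limit $V^\infty\le t$. Let $x(\cdot)$ be a uniform limit of a subsequence of optimal trajectories. Then $\int_0^t\ell_k(x(s))\,ds\le V^\infty$ for each $k$. By monotone convergence and continuity, the path

$$\gamma(s)=-x(t-cs/\lambda),\qquad0\le s\le S,$$

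stays in $\Delta$ and satisfies

$$\gamma(0)=z_0,\qquad\|\dot\gamma\|_C\le\frac c\lambda,\qquad\frac c\lambda\int_0^S\ell_0(\gamma)\,ds\le V^\infty .$$

Write $\gamma(s)=\sum_jy_j(s)z_j$, where $y(s)$ is a probability vector that is Lipschitz in $s$. Define

$$W(s)=\sum_jy_j(s)\,\psi(s_j/s).$$

Apply (9) to $\dot y(s)$ and (8) to each $w=s_j/s$. For almost every $s\in[1,S]$, this gives

$$W'(s)\le\frac cs-\frac cs\Big(p+1-p\,\big(s\,\ell_0(\gamma(s))\big)^{1/p}\Big)\le c\,\ell_0(\gamma(s))-\frac cs,$$

where the last step uses $p(\tau^{1/p}-1)\le\tau-1$ for $\tau\ge0$.

Condition (9) also gives

$$W(1)\le\lambda\|\gamma(1)\|_C\le\lambda+c,\qquad-W(S)\le\frac\lambda S\|-\gamma(S)\|_C\le\lambda\beta .$$

Integrating the bound for $W'$ over $[1,S]$, we obtain

$$V^\infty\ge\frac c\lambda\int_1^S\ell_0(\gamma)\,ds\ge\frac c\lambda(\sqrt N-1)-1-\beta.\tag{16}$$

Since $V^k\le r_p(C)\,U^k$ for every $k$, the estimates (15) and (16) imply (10). ∎
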